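\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title{How Many Means Does a Median-of-Means Need\\ in Non-Positive Curvature Spaces?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Euclidean space, the median-of-means tournament is a function of the block means. Its extension to non-positive curvature (NPC) spaces by Yun and Park compares block Fr\'echet functions instead. We ask whether its accuracy can still be recovered from means, and from how many. We first show that the Fr\'echet means of all subsamples of sizes $2,\dots,m$ together may locate the population mean no better than one block mean does. We then allow $Q$ adaptively chosen weighted means of pairs of previously obtained points. Under a fixed small contamination level, the minimax error over NPC spaces has the exact order $\sigma_w+\sigma_X/\sqrt n+\sigma_X/\sqrt{\log Q}$, where $\sigma_X^2$ and $\sigma_w^2$ are the total and the weak variance. For $\sigma_w\le\sigma_X/\sqrt n$, the Euclidean rate therefore takes $2^{\Theta(n)}$ means. In that regime we also determine, up to logarithms, the best radius attainable with polynomially many means as the contamination level $\varepsilon$ and the tail level $\Delta$ vary. It departs from the Euclidean rate at $\varepsilon n+\log(1/\Delta)\approx\sqrt n$, and a truncated inductive mean attains it.
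\end{abstract}

\section{Introduction}

Let $P$ be a probability measure with finite second moment on a Polish NPC (CAT(0), Hadamard) space $(\cM,d)$. Its \emph{Fr\'echet mean} $x^*$ is the minimizer of $F(x)=\E\,d(x,X)^2$, where $X\sim P$, and its variance is $\sigma_X^2=F(x^*)$. An estimator $\hat x$ based on $X_1,\dots,X_n$ is judged by the radius within which it lies from $x^*$ with probability $1-\Delta$.

For $\cM=\R^D$, Lugosi and Mendelson \cite{LM} split the sample into $k$ blocks and ran a tournament on the block means $Z_1,\dots,Z_k$. Their radius has the sub-Gaussian order
\begin{equation}\label{subg}
\frac{\sigma_X}{\sqrt n}+\sigma_w\sqrt{\frac{\log(1/\Delta)}{n}},
\end{equation}
where $\sigma_w^2$ is the largest eigenvalue of the covariance matrix. This order is attainable in polynomial time \cite{Hop}, with an extra term $\sigma_w\sqrt\varepsilon$ if a fraction $\varepsilon$ of the data is contaminated \cite{DL,DKP}.

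Yun and Park \cite{YP} carried the tournament over to NPC spaces. Let $F_{n,j}(x)$ be the average of $d(x,X_i)^2$ over the $j$th block, of size $m=n/k$. A point $a$ \emph{defeats} $x$ if $F_{n,j}(a)\le F_{n,j}(x)$ for more than $k/2$ blocks. The \emph{geometric-median-of-means} $x_{MM}$ minimizes the defeating radius
\[
r_x=\sup\{d(x,a):a\text{ defeats }x\}.
\]
Under a finite-dimensional entropy condition they obtained a radius of order $\sigma_X\sqrt{\log(1/\Delta)/n}$. They observed that in a curved space, comparing the values of $F_{n,j}$ differs from comparing distances to the block Fr\'echet mean $Z_j$. They chose the former because it avoids computing $Z_j$. Their estimator thus involves no means at all. We ask whether this is merely a convenience. \emph{Can the accuracy of $x_{MM}$ be recovered by taking means, and how many are needed?}

We give three answers.
\begin{itemize}
\item Block means do not suffice. In the worst case, every function of $Z_1,\dots,Z_k$ has error of order at least $\sigma_X\sqrt{k/n}$, on bounded, uncontaminated data for which $x_{MM}$ has error $O(\sigma_X/\sqrt n)$. Overlapping blocks and smaller blocks do not help (Theorem~\ref{block}).
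\item With $Q$ adaptively chosen means of means and fixed $\varepsilon$, the minimax error is of exact order $\sigma_w+\sigma_X/\sqrt n+\sigma_X/\sqrt{\log Q}$ (Corollary~\ref{cor1}). On the hard examples $x_{MM}$ is essentially exact, whereas polynomially many means yield only a logarithmic rate.
\item For polynomial $Q\ge n^2$ and $\sigma_w\le\sigma_X/\sqrt n$, the minimax radius is $\sigma_X\{n^{-1/2}+\varepsilon+\log(1/\Delta)/n\}$ up to logarithms. For exponential $Q$ it is $\sigma_Xn^{-1/2}$ (Corollary~\ref{cor2}). The gap is present even for $\varepsilon=0$.
\end{itemize}
In particular, the efficient general algorithm for $x_{MM}$ asked for in \cite[Section 6]{YP} cannot be built from distances and geodesics alone.

The closest statistical work is the following. Kim, Park and Bhattacharya \cite{KPB}, building on \cite{Min,HS}, obtained the radius $\sigma_X\sqrt{\log(1/\Delta)/n}$ without entropy conditions by taking a Fr\'echet median of block estimators. This is the best bound we know of for an implementable estimator in general NPC spaces under a second moment condition, and Theorem~\ref{poly} improves it. Bartl, Lugosi, Oliveira and Rico \cite{BLOR} proved a version of \eqref{subg} for a min-max trimmed mean in spaces with curvature bounded \emph{below}. Our hard spaces have no such bound. Oracle lower bounds caused by negative curvature are known for geodesically convex optimization \cite{HM,CB,Cri}. They are polynomial in the problem parameters and do not concern statistical estimation.

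The main lower bound comes from two polyhedral NPC cones whose geodesics agree \emph{exactly} between all typical points. One of them is a special case of a construction of Moussong \cite{Mou}. The other caps the number of coordinates in a hidden set. Its combinatorics resembles the matroids used to prove query lower bounds for submodular functions \cite{GHIM,SF}. What has to be shown here is that the cap is compatible with non-positive curvature, that it moves the Fr\'echet mean, and that geodesics do not detect it.

Section~\ref{sec:set} fixes the setting and Section~\ref{sec:block} treats block means. Section~\ref{sec:geo} describes the two cones, and Section~\ref{sec:main} gives the minimax results. All proofs are in the appendices.

\section{Setting}\label{sec:set}

We use the following facts about NPC spaces \cite{Stu}. Here $\gamma:[0,1]\to\cM$ is a geodesic, and $\cE(x)=F(x)-F(x^*)$.
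\begin{itemize}
\item[] \emph{CN inequality:} $d(\gamma_t,y)^2\le(1-t)d(\gamma_0,y)^2+t\,d(\gamma_1,y)^2-t(1-t)d(\gamma_0,\gamma_1)^2$.
\item[] \emph{Quadruple inequality:} $d(y,p)^2-d(z,p)^2-d(y,q)^2+d(z,q)^2\le2d(y,z)d(p,q)$.
\item[] \emph{Variance inequality:} $\cE(x)\ge d(x,x^*)^2$.
\end{itemize}
Moreover, $x^*$ lies in every closed convex set that carries $P$, and $P\mapsto x^*$ is $1$-Lipschitz for the Wasserstein distance $W_1$.

We define the \emph{weak variance} by
\[
\sigma_w^2=\sup_{x\ne x^*}\frac{\operatorname{Var}\{d(x,X)^2-d(x^*,X)^2\}}{4\,d(x,x^*)^2}.
\]
It is a scale-free version of the variance function in \cite[Definition 1]{YP}, and it is at most $\sigma_X^2$. An \emph{$\varepsilon$-contamination} of $P$ is a law $(1-\varepsilon)P+\varepsilon P'$ with $P'$ arbitrary. The observations are i.i.d.\ from such a law, while $x^*$, $\sigma_X$ and $\sigma_w$ always refer to $P$. The letter $C$ denotes absolute constants.

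\begin{definition}
A \emph{geodesic estimator with budget $Q$} keeps a list of points, initially $X_1,\dots,X_n$. In one query it names two positions in the list, holding $y$ and $y'$, and a number $t\in[0,1]$. It is told $d(y,y')$, and the Fr\'echet mean of $(1-t)\delta_y+t\delta_{y'}$ is appended to the list. This mean is the point $\gamma_t$ of the geodesic from $y$ to $y'$. After at most $Q$ queries the estimator outputs a member of the list. Its choices are arbitrary measurable functions of the earlier answers and of independent randomness.
\end{definition}

A basic example is Sturm's \emph{inductive mean} of $y_1,y_2,\dots$. Here $S_1=y_1$, and $S_{i+1}$ is the point at fraction $1/(i+1)$ of the geodesic from $S_i$ to $y_{i+1}$. For i.i.d.\ points, $\E\,d(S_i,x^*)^2\le\sigma_X^2/i$ \cite[Theorem 4.7]{Stu}. By resampling, a weighted Fr\'echet mean of any number of listed points thus costs $\delta^{-2}$ queries at relative root mean square precision $\delta$. Allowing $Q$ such means, at a precision polynomial in $1/Q$, changes $\log Q$ only by a constant factor.

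\begin{example}
In a Hilbert space, $\sigma_w^2$ is the largest eigenvalue of the covariance operator. Filtering estimators such as those of \cite{DKP} return a weighted average of the observations, with weights that depend only on the mutual distances. Hence a budget of $O(n^2)$ suffices there to attain \eqref{subg}, with the extra term $\sigma_w\sqrt\varepsilon$ under contamination.
\end{example}

\section{Block Fr\'echet means}\label{sec:block}

For $T\subset\{1,\dots,n\}$, let $Z_T$ be the Fr\'echet mean of the observations indexed by $T$. One such mean with $|T|=m$ has mean squared error $O(\sigma_X^2/m)$ \cite{BS}. The next theorem shows that all of them together may be no better. It places no restriction on computation.

\begin{theorem}\label{block}
Let $2\le m\le n$. There are a finite-dimensional NPC space and two finitely supported laws on it, each with $\sigma_X\le1$ and $\sigma_w\le1/n$, such that the following hold without contamination.
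\begin{itemize}
\item[(i)] Let $\hat x$ be any function of $(Z_T:2\le|T|\le m)$. Under one of the two laws, $d(\hat x,x^*)>1/(10\sqrt m)$ with probability at least $0.49$.
\item[(ii)] Under both laws, and for any partition into equal blocks, with probability at least $0.99$ every minimizer $x_{MM}$ of the defeating radius satisfies $d(x_{MM},x^*)\le6/\sqrt n$.
\end{itemize}
\end{theorem}

Take $k\asymp\log(1/\Delta)$. Then the radius $\sigma_X\sqrt{\log(1/\Delta)/n}$ cannot be improved by any median of block Fr\'echet means, including the tournament based on $d(\cdot,Z_j)$. The choice of $F_{n,j}$ in \cite{YP} therefore matters statistically. It is known in distributed optimization that bias can make the plain average of block minimizers suboptimal \cite{SSZ}. In Theorem~\ref{block} the bias cannot even be identified from the block minimizers.

\section{Two cones with the same typical geodesics}\label{sec:geo}

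\subsection{Construction}

Let $G$ and $B$ be disjoint finite sets of \emph{good} and \emph{bad} labels, and put $I=G\cup B$. Let $s\ge0$ and $g\ge1$ be integers. Consider vectors
\[
x=\tau u+\sum_{i\in I}x_ie_i
\]
in the linear space with basis $u$ and $e_i$, $i\in I$. We call the basis vectors \emph{vertices} and identify $i$ with $e_i$. A set $T$ of vertices is a \emph{cell} if $|T\cap G|\le g-1$ and
\[
|T|\le s\quad\text{when }u\notin T,\qquad\quad g+|T\cap B|\le s\quad\text{when }u\in T.
\]
Subsets of cells are cells. Let $\cM_{s,g}(G,B)$ be the set of non-negative vectors whose support is a cell.

To a vector $x$ supported in a cell $T$ we attach a \emph{profile} of $s+1$ numbers.
\begin{itemize}
\item If $u\notin T$, it consists of the $x_i$, $i\in T$, padded with zeros.
\item If $u\in T$, it consists of two groups. The first has $g$ entries, namely the $\tau+x_i$, $i\in T\cap G$, padded with copies of $\tau$. The second has $s+1-g$ entries, namely the $x_j$, $j\in T\cap B$, padded with zeros.
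\end{itemize}
The average of the profile is $\mu(x)=(g\tau+\sum_ix_i)/(s+1)$. Let $|x|^2$ be the sum of the squared deviations of the entries from $\mu(x)$. Each group contains at least one padding entry, so this is a Euclidean norm on each cell. All these norms come from one symmetric bilinear form $b$. Writing $p_w(x)=b(x,w)$ for a vertex $w$, we have
\begin{equation}\label{mom}
p_i=x_i+\tau-\mu\ \ (i\in G),\qquad p_j=x_j-\mu\ \ (j\in B),\qquad p_u=\sum_{i\in G}x_i+g(\tau-\mu).
\end{equation}
We give $\cM_{s,g}(G,B)$ the resulting length metric.

If $g>s$, then $u$ lies in no cell and good and bad labels play the same role. The space then consists of all non-negative vectors in $\R^I$ with at most $s$ positive coordinates, and we denote it by $\cV_s(I)$.

\begin{proposition}\label{npc}
Every $\cM_{s,g}(G,B)$ is an NPC space.
\end{proposition}

For $\cV_s(I)$ this also follows from Moussong's lemma \cite{Mou}. For $g\le s$ that lemma does not apply, since $u$ makes an acute angle with each good vertex.

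\subsection{Typical points}\label{sec:typ}

Assume now that
\begin{equation}\label{par}
h\ge2,\qquad s\ge1000h,\qquad g=s+1-h,\qquad |G|,|B|>2s.
\end{equation}
Write $\cM=\cM_{s,g}(G,B)$ and $\cV=\cV_s(I)$. The two spaces share the cells that have fewer than $g$ good labels and do not contain $u$.

\begin{definition}
A point $y\in\cV$ is \emph{typical} if every set $\{i:y_i\ge\theta\}$, $\theta>0$, with at least $g/3$ elements contains at least $26h$ bad labels.
\end{definition}

A typical point has fewer than $g$ positive good coordinates, because $g+26h>s$. It therefore belongs to $\cM$ as well.

\begin{proposition}\label{same}
The geodesic in $\cM$ between two typical points coincides with the geodesic in $\cV$. In particular, their distances in $\cM$ and in $\cV$ are equal.
\end{proposition}

The metric of $\cV$ does not depend on which labels are bad, so queries on typical points reveal nothing about them. The next proposition shows that typical points are poor estimates.

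\begin{proposition}\label{far}
The Fr\'echet mean in $\cM$ of the uniform law on the good vertices is $x^\circ=u/g$. Moreover:
\begin{itemize}
\item[(i)] $d(x,e_i)^2\ge d(x,x^\circ)^2+d(x^\circ,e_i)^2$ for all $x\in\cM$ and all $i\in G$ with $x_i=0$;
\item[(ii)] $d(y,x^\circ)\ge\sqrt h/\{2(s+1)\}$ for every typical $y$.
\end{itemize}
\end{proposition}

\section{Geodesic estimators}\label{sec:main}

\subsection{Lower bound}

\begin{theorem}\label{lower}
Let $\eta\in(0,1/50]$, $Q\ge3$ and $\log Q\le\eta n/2000$. There are a finite-dimensional NPC space, a finitely supported law $P$ with $\sigma_X\le1$ and $\sigma_w\le3/n$, and an $\eta$-contamination $\tilde P$ of $P$, with the following properties.
\begin{itemize}
\item[(i)] For every geodesic estimator $\hat x$ with budget $Q$, the event
\[
d(\hat x,x^*)>\frac{\eta}{500\sqrt{\log Q}}
\]
has probability at least $0.99$ when sampling from $\tilde P$, and more than $n^{-6\eta n}$ when sampling from $P$.
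\item[(ii)] Let $k\ge\max\{50\eta n,\,2000\eta^{-1}\log Q\}$, for example $k=n$. When sampling from either law, with probability at least $1-2^{-k/4}$ the point $x_{MM}$ exists, is unique, and satisfies $d(x_{MM},x^*)\le2n^{-2}$.
\end{itemize}
\end{theorem}

One example works against all estimators at once. The proof also shows that the bound on $\sigma_w$ holds with any point in place of $x^*$ in its definition. The difficulty thus does not come from large fluctuations away from the mean.

\subsection{Upper bounds}

The first estimator shows that the dependence on $Q$ in Theorem~\ref{lower} is sharp. Fix an integer $\ell$ with $1\le\ell\le n/308$. The \emph{candidates} are the inductive means of all non-empty subsequences of $X_1,\dots,X_{8\ell}$. Use the next $300\ell$ observations as blocks of size one. Output a candidate that minimizes the defeating radius computed among the candidates. Enumerating the subsets of a small sample to find a clean one is a standard device in clustering \cite{IKI}.

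\begin{theorem}\label{expo}
This estimator has budget $2^{18\ell}$. In every NPC space, and for $\varepsilon\le1/50$, it satisfies with probability at least $1-e^{-2\ell}$
\[
d(\hat x,x^*)\le18\,\sigma_X/\sqrt\ell+32\,\sigma_w .
\]
\end{theorem}

The second estimator runs in polynomial time. Suppose that bounds $\sigma\ge\sigma_X$ and $v\ge\sigma_w$ are known, with $0<v\le\sigma$, and put
\[
\beta=\varepsilon+\frac{\log(3/\Delta)}{n},\qquad R=24\sigma+\sqrt{\sigma v/\beta}.
\]
Split the sample into two halves. Among the balls centred at a point of the first half and containing a strict majority of that half, take a smallest one, and let $z$ be its centre. Output the inductive mean of those points of the second half that lie within distance $R$ of $z$, or $z$ itself if there are none.

\begin{theorem}\label{poly}
This estimator has budget $n^2$. In every NPC space, and for $\beta\le1/50$, it satisfies with probability at least $1-\Delta$
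\[
d(\hat x,x^*)\le C\Big(\frac{\sigma}{\sqrt n}+\sqrt{\sigma v\beta}+\sigma\beta\Big).
\]
\end{theorem}

The choice $v=\sigma$, $\varepsilon=0$ recovers the order in \cite{YP,KPB}. The bound is of smaller order when $v/\sigma$, $\beta$ and $\Delta$ are small. The pilot $z$ is that of \cite{NY,HS}. In Euclidean space, truncation was studied in \cite{CG}, and the product $\sigma v$ appears for clipped stochastic gradient descent in \cite{Das}.

\subsection{The minimax radius}

Let $\cR(n,v,\varepsilon,\Delta,Q)$ be the infimum of those $r$ for which some geodesic estimator with budget $Q$ has $\mathbb P(d(\hat x,x^*)>r)\le\Delta$. This is required in every NPC space, for every $P$ with $\sigma_X\le1$ and $\sigma_w\le v$, and for every $\varepsilon$-contamination of $P$. Other values of $\sigma_X$ follow by scaling. Let $n\ge1000$.

\begin{corollary}\label{cor1}
Fix $\varepsilon\in(0,1/50]$. For all $v\in[3/n,1]$ and $Q\ge2^{18}$,
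\[
\cR(n,v,\varepsilon,1/4,Q)\asymp v+\frac1{\sqrt n}+\frac1{\sqrt{\log Q}},
\]
with constants that depend only on $\varepsilon$.
\end{corollary}

The Euclidean order $v+n^{-1/2}$ is therefore attained if and only if $\log Q\gtrsim\min\{n,v^{-2}\}$. The number of means needed is exponential in the smaller of the sample size and the effective dimension $\sigma_X^2/\sigma_w^2$.

\begin{corollary}\label{cor2}
Let $\varepsilon\ge0$, $\Delta\le1/4$ and $\beta\le1/200$. If $n^2\le Q\le n^K$, then
\[
c_K\Big(\frac1{\sqrt n}+\frac{\beta}{(\log n)^{3/2}}\Big)\le\cR(n,n^{-1/2},\varepsilon,\Delta,Q)\le C\Big(\frac1{\sqrt n}+\beta\Big),
\]
where $c_K>0$ depends only on $K$. If $Q\ge2^n$, then $\cR(n,n^{-1/2},\varepsilon,\Delta,Q)\asymp n^{-1/2}$.
\end{corollary}

\section{Concluding remarks}

In a Hilbert space, a block Fr\'echet function is determined up to a constant by its minimizer, so the tournament is indeed a median of means. In NPC spaces the functions carry more information. The block means lose it altogether, and recovering it by further averaging takes exponentially many steps.

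Theorem~\ref{lower} concerns estimators that reach the data through distances and geodesics. It does not rule out fast algorithms that use coordinates in a particular space, such as hyperbolic space or tree space. Two quantitative questions also remain. For $\varepsilon\to0$ we do not have the exact dependence on $Q$ between the polynomial and the exponential regime. We also do not know whether the middle term in Theorem~\ref{poly} is necessary when it dominates.

\appendix

\section{Proofs of theorems}

\subsection{Proof of the theorem in Section \ref{sec:block}}

\begin{proof}[Proof of Theorem~\ref{block}]
Let $N=100n^2$, and let $e_1,\dots,e_N$ here denote the standard basis of $\R^N$. Put
\[
K=\{(a,w)\in\R\times\R^N:|w|\le a\},\qquad K'=K\cap\{a\ge1/(4\sqrt m)\}.
\]
Attach to $K$ copies $E_1,\dots,E_N$ of $\R\times\R^N$ along $K$, and copies $E_1',\dots,E_N'$ along $K'$. Gluing NPC spaces along closed convex sets gives an NPC space \cite[Chapter II.11]{BH}. Let $Y_i\in E_i$ and $Y_i'\in E_i'$ be the copies of $(0,e_i/2)$. The two laws are uniform on $\{Y_i\}$ and on $\{Y_i'\}$. All these points are within $1/\sqrt2$ of $(1/(4\sqrt m),0)$. Hence $\sigma_X\le1$, and their mutual distances are at most $\sqrt2$. A permutation of $\{1,\dots,N\}$ acts as an isometry by permuting both the coordinates and the copies.

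Let $|T|\ge2$. The Fr\'echet mean of $\{Y_i:i\in T\}$ lies in the convex set $\bigcup_{i\in T}E_i$ and is fixed by the permutations of $T$, so it lies in $K$. It is therefore the Euclidean projection of $(0,\mathbf 1_T/(2|T|))$ onto $K$, namely
\[
\tfrac14\big(|T|^{-1/2},\ \mathbf 1_T/|T|\big).
\]
Likewise, the mean of $\{Y_i':i\in T\}$ is the projection of the same vector onto $K'$. The two projections agree if $|T|\le m$. For $|T|=N$ they are at distance at least $(m^{-1/2}-N^{-1/2})/4>1/(5\sqrt m)$.

Couple the two samples by using the same indices. With probability at least $0.99$ the indices are distinct, and then $\hat x$ receives the same input under both laws. This proves (i).

We treat $\sigma_w$ and (ii) for the first law; the argument for the second is identical. Fix $x$, and put $D=d(x,x^*)$ and $f_i=d(x,Y_i)^2-d(x^*,Y_i)^2$. Choose $i_0$ with $x\in E_{i_0}\cup E'_{i_0}$. Let $\delta_{i_0}=\sqrt2D$, and let $\delta_i=|w_i(x)-w_i(x^*)|$ for $i\ne i_0$. The coordinate map $w$ is $1$-Lipschitz, so $\sum_i\delta_i^2\le3D^2$. We claim that
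\begin{equation}\label{sym}
|f_i-f_j|\le2(\delta_i+\delta_j).
\end{equation}
If $i_0\in\{i,j\}$, this is the quadruple inequality for $x,x^*,Y_i,Y_j$. Otherwise let $\pi$ be the transposition of $i$ and $j$. It fixes $x^*$, and $d(x,\pi x)\le\sqrt2(\delta_i+\delta_j)$. The quadruple inequality for $x,\pi x,Y_i,Y_j$ gives $2|f_i-f_j|\le2\sqrt2\,d(x,\pi x)$, and \eqref{sym} follows.

By \eqref{sym}, the variance of $f_i$ for uniform $i$ is at most $24D^2/N$. Hence $\sigma_w^2\le6/N$. Averaging \eqref{sym} over $j$ and using the variance inequality gives
\[
f_i\ge D^2-2\delta_i-2D\sqrt{3/N}.
\]
Suppose that the sampled indices are distinct and that $F_{n,j}(x)\le F_{n,j}(x^*)$ for at least $k/2$ blocks. Averaging the last display over the at least $n/2$ observations in these blocks, and using the Cauchy--Schwarz inequality, we get $D\le2\sqrt{6/n}+2\sqrt{3/N}\le6/\sqrt n$. Thus any $x$ with $D>6/\sqrt n$ is defeated by $x^*$ and does not defeat it. For such $x$ we have $r_x\ge D>6/\sqrt n\ge r_{x^*}$, which proves (ii).
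\end{proof}

\subsection{Proofs of the results in Section \ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{lower}]
Take
\[
h=\lceil\log Q\rceil,\qquad s+1=\lceil160h/\eta\rceil,\qquad g=s+1-h,\qquad|G|=|B|=n^3.
\]
Then \eqref{par} holds, $n\ge10^5$, $h\le2\log Q$ and $s\le320\eta^{-1}\log Q<n/6$. Let $U_G$ and $U_B$ be the uniform laws on the good and the bad vertices of $\cM$. Put
\[
P=(1-n^{-2})U_G+n^{-2}U_B,\qquad\tilde P=(1-\eta)U_G+\eta U_B .
\]
Since $\tilde P\ge(1-\eta)P$, the law $\tilde P$ is an $\eta$-contamination of $P$. The $e_i$ have norm at most $1$ and mutual distances $\sqrt2$. So $\sigma_X\le1$, and $d(x^*,x^\circ)\le W_1(P,U_G)\le\sqrt2\,n^{-2}$.

For any $x$ and $x'$, the difference $d(x,e_i)^2-d(x',e_i)^2$ takes, by symmetry, a single value on the good labels outside the two supports. The other labels have $P$-mass at most $n^{-2}+2s/n^3\le3n^{-2}$. On them the difference deviates from that value by at most $2\sqrt2\,d(x,x')$, by the quadruple inequality. Hence $\sigma_w^2\le6n^{-2}$.

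\emph{Proof of (i).} Fix the internal randomness of the estimator. Run it in $\cV_s(\{1,\dots,n\})$ on the input $e_1,\dots,e_n$. This \emph{reference run} does not depend on the sample.

Now sample from $\tilde P$, and call $l\in\{1,\dots,n\}$ bad if $X_l$ is a bad vertex. The indices are bad independently, each with probability $\eta$. The input points $e_l$ are typical. For a point $y$ appended in the reference run, consider the smallest set $\{l:y_l\ge\theta\}$, $\theta>0$, with at least $g/3$ elements. If there is none, $y$ is typical. Otherwise the number of bad indices in this set is binomial with mean at least $\eta g/3\ge52h$. By Chernoff's bound it is below $26h$ with probability at most $e^{-6h}$.

Thus, with probability at least $1-Qe^{-6h}-1/n\ge0.99$, all points of the reference run are typical and the observations are distinct. On this event identify $l$ with the label of $X_l$. By Lemma~\ref{convex} below, $\cV_s(\{1,\dots,n\})$ becomes a convex subset of $\cV$. By Proposition~\ref{same} and induction on the queries, the actual run in $\cM$ receives the same answers and appends the same points as the reference run. Its output is therefore typical, and Proposition~\ref{far}(ii) gives
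\[
d(\hat x,x^*)\ge\frac{\sqrt h}{2(s+1)}-\frac{\sqrt2}{n^2}\ge\Big(1-\frac2n\Big)\frac{\eta}{321\sqrt h}>\frac{\eta}{500\sqrt{\log Q}}.
\]

By Markov's inequality, with $\tilde P$-probability at least $0.65$ this holds and at most $3\eta n$ observations are bad. On that event $dP^n/d\tilde P^n\ge(50n^{-2})^{3\eta n}$. Its $P$-probability therefore exceeds $n^{-6\eta n}$.

\emph{Proof of (ii).} Under either law, each observation is bad or repeats an earlier one with conditional probability at most $2\eta$. The number of such observations is less than $k/4$, except with probability at most $(8e\eta n/k)^{k/4}\le2^{-k/4}$. Suppose that it is, and let $x\ne x^\circ$. At most $s\le k/4$ further observations have their label in the support of $x$. By Proposition~\ref{far}(i), $F_{n,j}(x)>F_{n,j}(x^\circ)$ for more than $k/2$ blocks. Hence $r_{x^\circ}=0$ and $r_x\ge d(x,x^\circ)>0$, so $x_{MM}=x^\circ$.
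\end{proof}

The upper bounds use a recursion for inductive means. Put $\rho(y)=d(y,x^*)$. Let $\xi(x^*,y)=0$, and define $\xi(x,y)$ for $x\ne x^*$ by
\begin{equation}\label{xi}
d(x,y)^2-\rho(y)^2=\cE(x)-2\rho(x)\,\xi(x,y).
\end{equation}
For $X\sim P$, the variable $\xi(x,X)$ has mean zero and variance at most $\sigma_w^2$. It is the centred version of $\{\rho(x)^2+\rho(X)^2-d(x,X)^2\}/\{2\rho(x)\}$, which the triangle inequality bounds by $\rho(X)$ in absolute value. So $|\xi(x,y)|\le\rho(y)+\sigma_X$ for every $y$.

Let $S_i$ be the inductive means of $y_1,y_2,\dots$, with $S_0=x^*$, and put $D_i=i\rho(S_i)$. The CN inequality with $t=1/(i+1)$, multiplied by $(i+1)^2$, reads
\begin{equation}\label{rec}
D_{i+1}^2\le D_i^2-i\{\cE(S_i)-\rho(S_i)^2\}+2D_i\,\xi(S_i,y_{i+1})+\rho(y_{i+1})^2 .
\end{equation}
The term in braces is non-negative by the variance inequality. We call an observation \emph{clean} if it is drawn from the component $P$ of the mixture.

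\begin{proof}[Proof of Theorem~\ref{expo}]
The number of queries is at most $2^{8\ell}(1+300\ell+2^{8\ell})\le2^{18\ell}$.

We first find a good candidate. Scan $X_1,\dots,X_{8\ell}$, and accept an observation $X$ if it is clean, $\rho(X)\le3\sigma_X$ and $\xi(S,X)\le3\sigma_w$. Here $S$ is the inductive mean of the observations accepted so far. By Chebyshev's inequality, each observation is accepted with conditional probability at least $0.98\cdot7/9>3/4$. By the Azuma--Hoeffding inequality, at least $2\ell$ are accepted, except with probability $e^{-4\ell}$.

Put $L_i=3\sigma_X\sqrt i+3\sigma_wi$, so that $L_{i+1}^2-L_i^2\ge6\sigma_wL_i+9\sigma_X^2$. Induction in \eqref{rec} gives $D_i\le L_i$. Summing \eqref{rec} over $\ell\le i<2\ell$ then gives
\[
\ell\sum_{\ell\le i<2\ell}\{\cE(S_i)-\rho(S_i)^2\}\le L_{2\ell}^2 .
\]
In this range $\rho(S_i)\le L_{2\ell}/\ell$. So some candidate $x'$ has
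\[
\sqrt{\cE(x')}\le a:=\sqrt2L_{2\ell}/\ell=6\sigma_X/\sqrt\ell+6\sqrt2\,\sigma_w .
\]

Next condition on the candidates. Call one of the next $300\ell$ observations \emph{fair} to a candidate $x$ if it is clean and $|\xi(x,X)|\le3\sigma_w$. This has probability at least $0.87$. By Hoeffding's inequality, except with probability $2^{8\ell}e^{-8.64\ell}\le e^{-3\ell}$, more than three quarters of these observations are fair to each candidate. By \eqref{xi}, an observation fair to both $x$ and $x'$ satisfies
\[
d(x,X)^2-d(x',X)^2\ge\big(\sqrt{\cE(x)}+\sqrt{\cE(x')}\big)\big(\sqrt{\cE(x)}-\sqrt{\cE(x')}-6\sigma_w\big).
\]
Hence a candidate $x$ with $\rho(x)>a+6\sigma_w$ is defeated by $x'$ and does not defeat it. The defeating radius of $x'$ is thus at most $2a+6\sigma_w$. So the output either has $\rho(\hat x)\le a+6\sigma_w$ or lies within $2a+6\sigma_w$ of $x'$. In both cases $\rho(\hat x)\le3a+6\sigma_w$, which gives the stated bound.
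\end{proof}

\begin{proof}[Proof of Theorem~\ref{poly}]
The budget is clear. We may take $n$ even, dropping one observation if necessary. An observation has $\rho>4\sigma$ with probability at most $1/50+1/16<1/10$. By Hoeffding's inequality, except with probability $2e^{-0.16n}\le2\Delta/3$, a strict majority of each half has $\rho\le4\sigma$. In that case the ball that defines $z$ has radius at most $8\sigma$ and contains such a point, so $\rho(z)\le12\sigma$. Moreover, at least $n/4$ observations are kept.

Condition on a first half with $\rho(z)\le12\sigma$. Kept observations have $\rho\le3R/2$. Discarded ones have $\rho>R/2$, which has $P$-probability at most $4\sigma^2/R^2$.

Put $A=\sigma\sqrt n+R$ and $H_i=(D_i^2+A^2)^{1/2}$. By \eqref{rec} and the inequality $\sqrt{H^2+t}\le H+t/(2H)$, the final value of $H_i$ is at most $A+\sum_lW_l$. The sum is over the second half, and
\[
W_l=\mathbf 1\{X_l\text{ is kept}\}\Big(\frac{D}{H}\,\xi(S,X_l)+\frac{\rho(X_l)^2}{2A}\Big),
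\]
where $S$, $D$ and $H$ are the values just before $X_l$ is read.

We have $|W_l|\le3R$. Under $P$ the variable $\xi$ is centred, so by the Cauchy--Schwarz inequality its integral over the kept region is at most $2v\sigma/R$. Given the past, it follows that
\[
\E W_l\le3\varepsilon R+\frac{2v\sigma}{R}+\frac{\sigma}{\sqrt n},\qquad
\E W_l^2\le9\varepsilon R^2+2v^2+\frac{2R^2}{n}\le11\beta R^2+2v^2 .
\]
Apply Bernstein's inequality for martingales \cite{Fre}, and use $1\le\log(3/\Delta)\le n\beta$. Except with probability $\Delta/3$,
\[
A+\sum_lW_l\le Cn\Big(\frac{\sigma}{\sqrt n}+\beta R+\frac{v\sigma}{R}+v\sqrt\beta\Big).
\]
Divide by the number of kept observations and insert the value of $R$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor1} and~\ref{cor2}]
Let $P$ be uniform on $n^2$ orthonormal vectors. Then $\sigma_X\le1$, $\sigma_w\le1/n$ and $|x^*|=1/n$, while every convex combination of the observations has norm at least $n^{-1/2}$. Hence $\cR\ge1/(2\sqrt n)$ in all cases considered.

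On $\R$, the law $(1-\varepsilon)\delta_0+\varepsilon\delta_{v/\sqrt\varepsilon}$ has variance at most $v^2$. It is an $\varepsilon$-contamination both of itself and of $\delta_0$. Hence $\cR\ge v\sqrt\varepsilon/2$.

Put $\eta=\max\{\varepsilon,\log(1/\Delta)/(6n\log n)\}$. If $\log Q\le\eta n/2000$, then Theorem~\ref{lower}(i) gives $\cR\ge\eta/(500\sqrt{\log Q})$. Otherwise $\eta/\sqrt{\log Q}\le C/\sqrt n$. These bounds together give all the lower bounds.

For the upper bounds in Corollary~\ref{cor1} and for $Q\ge2^n$, apply Theorem~\ref{expo} with $\ell=\lfloor\min\{n/308,(\log_2Q)/18\}\rfloor$. For polynomial $Q$, apply Theorem~\ref{poly} and use $\sqrt{v\beta}\le v+\beta$.
\end{proof}

\section{Proofs of propositions}

Each $\cM_{s,g}(G,B)$ is the Euclidean cone over a finite spherical simplicial complex, its \emph{link}. It is complete and geodesic, and its geodesics consist of finitely many straight segments in cells \cite[Chapters I.5 and I.7]{BH}. We use three standard results.
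\begin{itemize}
\item A Euclidean cone is CAT(0) if and only if its link is CAT(1) \cite[II.3.14]{BH}.
\item A finite spherical complex is CAT(1) if and only if its vertex links are CAT(1) and it contains no isometrically embedded circle of length less than $2\pi$ \cite[II.5.4]{BH}.
\item Local geodesics are geodesics in a CAT(0) space. The same holds in a CAT(1) space if their length is at most $\pi$ \cite[II.1.4]{BH}.
\end{itemize}
Along a geodesic we regard $x_i$, $\tau$, $\mu$ and $p_w$ as piecewise affine functions of time.

\subsection{Non-positive curvature}

\begin{lemma}\label{local}
For a vertex $w$ of $\cM_{s,g}(G,B)$, the set where the $w$-coordinate is positive is locally isometric to an open subset of $\R\times\cM^w$, with first coordinate $p_w/|w|$. The cone $\cM^w$ is
\[
\cM_{s-1,g-1}(G\setminus\{i\},B),\qquad\cM_{s-1,g}(G,B\setminus\{j\}),\qquad\cV_{g-1}(G)\times\cV_{s-g}(B),
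\]
according as $w$ is a good vertex $i$, a bad vertex $j$, or $u$. Along a geodesic, $p_w$ is affine on every interval where the $w$-coordinate is positive, and $\mu$ is convex.
\end{lemma}

\begin{proof}
Split each cell containing $w$ orthogonally along $w$. The form on the complement is obtained by minimizing $|x|^2$ over the $w$-coordinate. For $w=e_i$ this deletes one entry of the profile. For $w=u$ it centres the two groups separately. In each case the cells containing $w$ correspond exactly to the cells of the stated cone. A geodesic in a product has affine real coordinate, which gives the claim on $p_w$.

Let $T$ be the support at an interior time $t$. According as $u\notin T$ or $u\in T$, \eqref{mom} gives
\begin{align*}
(s+1-|T|)\,\mu&=\sum_{i\in T}p_i+\Big\{\sum_{i\in I\setminus T}x_i+(g-|T\cap G|)\tau\Big\},\\
(s+1-g-|T\cap B|)\,\mu&=p_u+\sum_{j\in T\cap B}p_j+\Big\{\sum_{j\in B\setminus T}x_j\Big\}.
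\end{align*}
The coefficient of $\mu$ is positive, and the terms outside the braces are affine near $t$. The term in braces is non-negative and vanishes at $t$. So the slope of $\mu$ does not decrease at $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{npc}]
We use induction on $s$, and for fixed $s$ on $|B|$. If $g>s$, we may declare all labels bad. The space is then a point when $s=0$ or $B=\emptyset$.

Let $g\le s$ and $B=\emptyset$. Regard $x_G=(x_i)_{i\in G}$ as a point of $\cV_{g-1}(G)$, with the norm and average of that space. Then
\[
|x|^2=|x_G|^2+\frac{g(s+1-g)}{s+1}\{\tau+\mu(x_G)\}^2 .
\]
So the space is the epigraph of a positive multiple of $\mu$ in $\cV_{g-1}(G)\times\R$. By Lemma~\ref{local} and induction, it is a closed convex subset of an NPC space.

Now let $s\ge1$ and $j\in B$. We construct a folding map. Remove from the profile of $x$ the entry $x_j$, which is a padding zero if $x_j=0$. Let $\nu$ be the smallest of the remaining $s$ entries, and let $\zeta$ be $x_j$ minus their average. Subtracting $\nu$ from these entries gives the profile of a point $y\in\cM_{s-1,g}(G,B\setminus\{j\})$, as follows.
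\begin{itemize}
\item If $\nu=0$, then $y=x-x_je_j$. This includes the case $x_j>0$.
\item If $\nu>0$ and $\tau=0$, subtract $\nu$ from every positive coordinate.
\item If $\nu>0$ and $\tau>0$, subtract $\nu$ from $\tau$ and from every positive bad coordinate.
\end{itemize}
In the last two cases one of the altered coordinates becomes zero, so the support of $y$ is a cell of the smaller space. The map
\[
\Phi(x)=\big(y,\sqrt{s/(s+1)}\,\zeta\big)\in\cM_{s-1,g}(G,B\setminus\{j\})\times\R
\]
is continuous and positively homogeneous. Subdivide each cell according to which entry attains $\nu$. On each piece $\Phi$ is a linear isometry, by the usual decomposition of a sum of squares. So $\Phi$ induces a length-preserving map of links, and the target link is CAT(1) by induction.

The cone $K=\{\zeta+\mu(y)\le0\}$ is convex by Lemma~\ref{local}. Since $\zeta+\mu(y)=x_j-\nu$, the map $\Phi$ sends $\{x_j=0\}$ into $K$. On $\{x_j>0\}$ it is the local isometry of Lemma~\ref{local}, and its image is the complement of $K$.

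The vertex links of the link of $\cM_{s,g}(G,B)$ are the links of the cones $\cM^w$. They are CAT(1) by induction. It remains to exclude an isometrically embedded circle $\Gamma$ of length less than $2\pi$.

The circle cannot lie in $\{x_j=0\}$, by induction on $|B|$. It cannot lie in $\{x_j>0\}$ either, since $\Phi(\Gamma)$ would be a closed local geodesic of length less than $2\pi$ in a CAT(1) space. Take a maximal open arc of $\Gamma$ on which $x_j>0$. Its image is a local geodesic outside $K$ with both ends in $K$. If its length were less than $\pi$, it would be the unique geodesic between its ends, and it would lie in $K$ by convexity. So its length is at least $\pi$, and the closed curve $\Phi(\Gamma)$ contains two points at distance $\pi$. Then $\Gamma$ has length at least $2\pi$, a contradiction.
\end{proof}

\subsection{Typical geodesics}

Assume \eqref{par}. In $\cM$ or in $\cV$, put $\langle x,y\rangle=\{|x|^2+|y|^2-d(x,y)^2\}/2$. As in any Euclidean cone, this is positively homogeneous in each argument, and $|\langle x,y\rangle|\le|x||y|$. It is concave along geodesics in each argument, because the CN inequality is an equality for the distance to the apex.

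Segments in the interior of a maximal cell are local geodesics, hence geodesics. By continuity, all cells are isometrically embedded. It follows that $\langle\cdot,y\rangle$ is superadditive on each cell. Since $3\le g\le s-1$, any two vertices form a cell, and so
\begin{equation}\label{ip}
\langle x,y\rangle\ge b(x,y),\quad\text{with equality if $x$ and $y$ lie in a common cell.}
\end{equation}

\begin{lemma}\label{convex}
Along a geodesic in $\cM$ or in $\cV$, every coordinate $x_i$, $i\in I$, is convex. In $\cM$, the function $p_i$ is concave for every $i\in G$.
\end{lemma}

\begin{proof}
We begin with the second claim. Let $T$ be the support at an interior time $t$. If $T$ is a maximal cell, the geodesic $\gamma$ is affine near $t$, so assume that it is not.

If $T\cup\{w\}$ is a cell, then by \eqref{ip} the concave function $\langle\gamma,w\rangle$ lies above $p_w$ and touches it at $t$. So the slope of $p_w$ does not increase at $t$. This applies to $w=e_i$ unless $i\notin T$ and $|T\cap G|=g-1$. In that case $T\cup\{u\}$ is a cell, and near $t$ we have $p_i=p_u-\sum_{l\in T\cap G}p_l$ by \eqref{mom}. The sum is affine near $t$, so again the slope of $p_i$ does not increase.

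Since $|G|>2s$, near each time some good coordinate vanishes identically, and for it $p_i=\tau-\mu$. So $\tau-\mu$ is concave in $\cM$. It is concave in $\cV$ too, where $\tau=0$. By \eqref{mom} and Lemma~\ref{local}, every $x_i$ is then convex where it is positive. Being non-negative, it is convex throughout.
\end{proof}

\begin{lemma}\label{order}
Consider a geodesic in $\cM$ or in $\cV$, and a time $t>0$ with $\tau(0)=\tau(t)=0$. Let $i\in G$ be such that $x_i$ is positive and non-increasing on $[0,t]$. If $j\in B$ and $x_j(0)\ge x_i(0)$, then $x_j>0$ on $[0,t)$.
\end{lemma}

\begin{proof}
The function $\psi=\langle\gamma,e_j\rangle-p_i$ is concave on $[0,t]$, because $p_i$ is affine there. By \eqref{ip}, $\psi\ge x_j-x_i-\tau$. Suppose that the first zero $t'$ of $x_j$ is less than $t$. Then $\gamma_{t'}$ and $e_j$ lie in a common cell, so $\psi(t')=-x_i(t')-\tau(t')<0$. But $\psi(0)\ge0$ and $\psi(t)\ge-x_i(t)\ge\psi(t')$. This contradicts concavity.
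\end{proof}

\begin{proof}[Proof of Proposition~\ref{same}]
Let $y$ and $y'$ be typical. We show that each of the two geodesics is a path in the other space. Lengths agree on shared cells, so the two distances are then equal, and the geodesics coincide by uniqueness.

\emph{The geodesic in $\cV$ lies in $\cM$.} Otherwise at least $g$ good coordinates are positive at some interior time $t$ near which the geodesic is affine. Reversing time if necessary, we may assume that at least $g/2$ of them have non-positive derivative at $t$. By Lemma~\ref{convex} these are non-increasing on $[0,t]$. Among them choose $i$ with the smallest $y_i$. By typicality, at least $26h$ bad labels $j$ have $y_j\ge y_i$. By Lemma~\ref{order} their coordinates are positive on $[0,t)$. Just before $t$ the support then has at least $g+26h>s$ elements, which is impossible.

\emph{The geodesic $\gamma$ in $\cM$ lies in $\cV$.} Otherwise let $(t_0,t_1)$ be a component of $\{\tau>0\}$. Then $\tau(t_0)=\tau(t_1)=0$, and the numbers $a=\tau'(t_0+)$ and $a'=-\tau'(t_1-)$ are positive. Write $[f]=f'(t_1-)-f'(t_0+)$. Since $\mu$ is convex,
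\[
\Lambda:=[\mu-\tau]\ge a+a'.
\]
On $(t_0,t_1)$ the function $p_u$ is affine and the $p_i$, $i\in G$, are concave. So \eqref{mom} gives
\[
\sum_{i\in G}[x_i]=g\Lambda,\qquad[x_i]\le\Lambda\quad(i\in G).
\]
By convexity, a coordinate that vanishes at both $y$ and $y'$ vanishes identically. Hence fewer than $2g$ terms of the sum are non-zero, and at least $2g/3$ of them are at least $\Lambda/4$. Each such label has $x_i'(t_0+)\le-a/4$ or $x_i'(t_1-)\ge a'/4$. Reversing time if necessary, we may assume that at least $g/3$ have the first property.

These coordinates are positive at $t_0$ and decreasing on $[0,t_0]$. Among them choose $i$ with the smallest $y_i$. By typicality, at least $26h$ bad labels have $y_j\ge y_i$. The point $\gamma_{t_0}$ lies in a cell containing $u$, so at most $h-1$ of its bad coordinates are positive. We can therefore choose a set $J$ of $25h$ bad labels with $y_j\ge y_i$ and $x_j(t_0)=0$. In particular, $t_0>0$. By Lemma~\ref{order}, the coordinates in $J$ are positive on $[0,t_0)$. So $e_J=\sum_{j\in J}e_j$ and $\gamma_{t_0}$ lie in a common cell.

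Consider $\psi=\langle\gamma,e_J\rangle-|J|p_i$, which is concave on $[0,t_0+\delta]$ for small $\delta>0$. Superadditivity and \eqref{ip} give
\[
\langle x,e_J\rangle\ge b(x-\tau u,e_J)-\tau|u||e_J|.
\]
Here $b(u,e_J)=-g|J|/(s+1)$, $|u|^2\le h$ and $|e_J|^2\le25h$. Therefore
\[
\psi\ge\sum_{j\in J}(x_j-x_i)-\Big(\frac{h|J|}{s+1}+5h\Big)\tau\ge\sum_{j\in J}(x_j-x_i)-6h\tau,
\]
with equality at $t_0$. Thus $\psi(0)\ge0>\psi(t_0)$, and concavity forces $\psi'(t_0+)<0$. On the other hand, the same bound gives
\[
\psi'(t_0+)\ge25h\cdot\frac a4-6ha>0 .
\]
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{far}]
Let $G'\subset G$ have at least $g$ elements. By Lemma~\ref{convex}, the points supported in $G'\cup\{u\}$ form a closed convex set. It contains the Fr\'echet mean of the uniform law on $G'$. This mean is fixed by the permutations of $G'$ and has fewer than $g$ positive good coordinates, so it is a multiple $tu$. Minimizing $|tu-e_i|^2$ gives $t=b(u,e_i)/b(u,u)=1/g$.

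Taking $G'=G$ gives the first claim. For (i), take $G'=\{i\in G:x_i=0\}$. By symmetry the vertices in $G'$ are equidistant from $x$, and also from $x^\circ$. So (i) is the variance inequality for the uniform law on $G'$.

For (ii), let $\theta$ be the $\lceil g/3\rceil$th largest entry of the profile of $y$. There is a set $J$ of $h-1$ bad labels with $y_j\ge\theta$. This follows from typicality if $\theta>0$, and it is trivial if $\theta=0$. At least half of the entries of the profile are at most $\theta$, so $\theta-\mu(y)\ge-|y|\sqrt{2/(s+1)}$. Since $J\cup\{u\}$ is a cell, \eqref{ip} gives
\[
\langle y,e_J\rangle\ge-(h-1)|y|\sqrt{\frac2{s+1}},\qquad\langle x^\circ,e_J\rangle=-\frac{h-1}{s+1}.
\]
Put $D=d(y,x^\circ)$. By the quadruple inequality, $\langle y,e_J\rangle-\langle x^\circ,e_J\rangle\le D\sqrt{h-1}$. Also $|y|\le D+|x^\circ|$, and $|x^\circ|^2=h/\{g(s+1)\}$. Hence
\[
D\Big(1+\sqrt{\frac{2(h-1)}{s+1}}\Big)\ge\frac{\sqrt{h-1}}{s+1}\Big(1-\sqrt{\frac{2h}{g}}\Big).
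\]
By \eqref{par}, the square roots inside the parentheses are at most $0.05$, and $h-1\ge h/2$. This proves (ii).
\end{proof}

\end{document}
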